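# Stackelberg-Pareto Synthesis with Randomized Strategies Is Undecidable for Four Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg-Pareto synthesis, a leader commits to a strategy in a game on a finite graph, and a follower with $t$ objectives answers with a Pareto-optimal response. With pure strategies, it is decidable whether the leader can win against all such responses. We ask what happens in the same games when both players may randomize. The follower then compares vectors of probabilities, and the leader must win almost surely. To exclude vacuous solutions, we require that the set of vectors achievable by the follower be closed. This is automatic for finite-memory leaders and for safety objectives.

We prove that randomization does not help the leader when $t\le 2$, and that it can help when $t=3$. For every fixed $t\ge 4$, the problem is undecidable. This holds for reachability, safety, Büchi, co-Büchi, Boolean Büchi, parity, Muller, Streett and Rabin objectives, and also for finite-memory leaders. The games have no chance vertices, rewards or thresholds. Decidability for $t=3$ is left open.

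## 1 Introduction

Reactive synthesis is classically modelled as a zero-sum game between a system and a hostile environment. A real environment usually has goals of its own, and a system may rely on them. *Stackelberg-Pareto games* were introduced for this purpose by Bruyère, Raskin and Tamines [2], and studied further with Fievet [1]. The system (Player 0, the leader) makes his strategy public. The environment (Player 1, the follower) has $t$ objectives and selects a play whose set of satisfied objectives is maximal. The *Stackelberg-Pareto Synthesis problem* (SPS problem) asks for a strategy under which Player 0 wins all these plays. It is in NEXPTIME for nine classical types of $\omega$-regular objectives. For reachability, safety, Büchi and co-Büchi objectives, it is fixed-parameter tractable in $t$ [1].

These results concern pure strategies. In game theory, a leader is normally allowed to commit to a lottery, and often gains from doing so [6, 7]. In this paper, we give him this option in Stackelberg-Pareto games. The input is unchanged. The payoff of Player 1 becomes the vector of the probabilities of his objectives, and Player 0 must win with probability 1 against every Pareto-optimal randomized response. We call this the *randomized SPS problem*.

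The arena is deterministic and turn-based, the objectives are Boolean, and the requirement on Player 0 is qualitative. One could therefore expect that the exact probabilities are irrelevant. We show that they can encode arbitrary computations.

**Contributions.** Throughout, a solution must be *closed*: the set of vectors that Player 1 can achieve against it is topologically closed. Without such a condition, Player 0 could win by leaving Player 1 with no optimal response. Our results are summarized in Table 1.

First, we determine when randomization starts to matter. If $t\le2$, every game with a solution has a pure solution (Theorem 4). This fails for $t=3$ (Example 3).

Second, we prove that the randomized SPS problem is undecidable for every fixed $t\ge4$ and each of the nine types of objectives (Theorem 8). This includes Büchi objectives, for which the pure problem is in NP [1]. The reduction has a gap. In positive instances, Player 0 has a finite-memory solution with rational probabilities. In negative instances, every closed strategy wins with probability 0 against some Pareto-optimal response, even if ties are broken in his favour.

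Third, we consider memory. Exponential memory suffices for pure solutions [1]. With randomization and four reachability objectives, infinite memory may be necessary, and when finite memory suffices its size has no computable bound (Corollary 14).

| Objectives of Player 1 | Pure strategies [1] | Randomized strategies |
|---|---|---|
| $t\le 2$ | decidable | same positive instances |
| $t=3$ | decidable | more positive instances, decidability open |
| fixed $t\ge4$ | decidable | undecidable |

*Table 1. The effect of randomization on the SPS problem.*

The proof goes through systems of equations over convex subsets of a tetrahedron. Their only operations are convex hull and intersection, and their only constants are the vertices and edge midpoints. We show that these systems simulate two-counter machines (Theorem 5). To encode them with only four objectives, we make the Pareto front a rectangle chosen by Player 0. Keeping all losing responses below this rectangle amounts to six linear constraints. Four of them carry a point of the tetrahedron, and the other two produce the midpoints.

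**Related Work.** Pareto-rational environments have also been studied for verification [3] and for quantitative reachability [4, 5], again with pure strategies. We are not aware of earlier work on a randomizing leader in this model.

Ummels and Wojtczak proved that the constrained existence of randomized Nash equilibria is undecidable. Their games have many players, and either numerical rewards [8] or chance vertices [9]. For zero-sum stochastic games with several objectives, Chen et al. [10] describe the achievable vectors by equations over convex sets and prove undecidability for *pure* strategies. Brenguier and Forejt [11] prove decidability for randomized strategies in stopping games with two objectives, and point out that the argument of [10] depends on purity. The punishing part of our arena is a zero-sum game of this kind without chance vertices, and our use of hulls and intersections comes from [10]. A Stackelberg-Pareto game provides neither rewards nor thresholds, so we have to produce both from the Boolean objectives.

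Our simulation uses several known ideas. Storing configurations at extreme points of a convex set, where averaging cannot create new ones, is done by Chodil and Kučera [12] for probabilistic CTL and by Monniaux [13] for polyhedral invariants. Coding two counters by powers of 2 and 3 goes back to Minsky [14], and side branches that test for such powers appear in weighted timed games [15]. Multiplying coordinates by two central projections is classical projective geometry.

**Structure.** Section 2 defines the problem. Section 3 treats $t\le2$. Section 4 studies the systems of convex sets, and Section 5 reduces them to games with four objectives. Section 6 concludes.

## 2 Preliminaries and the Randomized SPS Problem

### 2.1 Preliminaries

**Arenas and Plays.** An *arena* $G=(V,V_0,V_1,E,v_0)$ is a finite directed graph without dead ends, with an initial vertex $v_0$ and a partition of $V$ into the vertices $V_0$ of Player 0 and $V_1$ of Player 1. A *sink* is a vertex whose only successor is itself. *Plays* and *histories* are the infinite and finite paths from $v_0$.

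**Strategies.** A *strategy* $\sigma_i$ maps each history ending in $v\in V_i$ to a probability distribution on the successors of $v$. A play is *consistent* with $\sigma_i$ if all moves of Player $i$ in it have positive probability. A strategy is

- *pure* if it only uses Dirac distributions;
- *finite-memory* if its distribution depends only on the current vertex and on the state of a deterministic finite automaton reading the history (the number of states is the *memory size*);
- *bounded* if its probabilities are rational and, for some $N$, every consistent play reaches a sink within $N$ steps.

A bounded strategy can be implemented with finite memory. A pair $(\sigma_0,\sigma_1)$ induces a probability measure on plays.

**Objectives.** An objective is a set of plays. Given $B\subseteq V$, the reachability, safety, Büchi and co-Büchi objectives ask respectively to visit $B$, to stay in $B$, to visit $B$ infinitely often, and to visit $B$ finitely often. The other five types of [1] are Boolean Büchi, parity, Muller, Streett and Rabin objectives. We only use that they are $\omega$-regular and that each can express any Büchi objective on the same arena. We also use determinacy [16]: for every $\omega$-regular objective and every history, either Player 0 has a pure strategy enforcing the objective from that history, or Player 1 has one enforcing its complement.

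**Vectors.** Vectors are ordered componentwise, and $y<y'$ means $y\le y'$ and $y\ne y'$. We write $|y|$ for the sum of the entries of $y$.

### 2.2 The Randomized SPS Problem

A *Stackelberg-Pareto game* (SP game) consists of an arena, an objective $\Omega_0$ for Player 0, and objectives $\Omega_1,\dots,\Omega_t$ for Player 1, all of one type. A play $\rho$ is *won* if $\rho\in\Omega_0$ and *lost* otherwise. Its payoff $\mathsf{pay}(\rho)\in\{0,1\}^t$ records which of $\Omega_1,\dots,\Omega_t$ it satisfies. We write $\mathsf{pay}(\sigma_0,\sigma_1)$ for the expected payoff and $\mathsf{won}(\sigma_0,\sigma_1)$ for the probability of $\Omega_0$.

Fix $\sigma_0$. A strategy of Player 1 is then called a *response*. A response and its payoff are *Pareto-optimal* if no response has a strictly larger payoff. We call $\sigma_0$ *closed* if the set
$$\mathsf{Ach}(\sigma_0)=\{y\in[0,1]^t \mid y\le\mathsf{pay}(\sigma_0,\sigma_1)\text{ for some }\sigma_1\}$$
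is closed. In that case, every linear form with positive coefficients attains a maximum on the payoffs of responses, and every maximizing response is Pareto-optimal.

**Definition 1.** A *solution* of an SP game is a closed strategy $\sigma_0$ such that $\mathsf{won}(\sigma_0,\sigma_1)=1$ for every Pareto-optimal response $\sigma_1$. The *randomized SPS problem* asks whether a given SP game has a solution.

Closedness excludes announcements such as "if you wait $k$ steps, you reach your target with probability $1-1/k$", to which no response is optimal. Finite-memory strategies are closed, because the achievable vectors of a finite Markov decision process with $\omega$-regular objectives form a polytope [17]. With safety objectives, all strategies are closed. Indeed, the responses form a compact product of simplices, on which the probability of a safety objective is an infimum of continuous functions, hence upper semicontinuous.

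For pure strategies, Definition 1 agrees with the definition of [1].

**Lemma 2.** *A pure strategy $\sigma_0$ is a solution if and only if every lost play consistent with $\sigma_0$ has a payoff strictly smaller than that of some consistent play.*

*Proof.* Let $P$ be the set of payoffs of consistent plays. Two consistent plays can only separate at a vertex of Player 1, so he can realize any finitely supported distribution on them. The payoffs of responses thus form $\operatorname{conv}(P)$, and $\sigma_0$ is closed.

Suppose that the condition holds, and take a response that is lost with positive probability. Replacing the payoff of each lost play by a strictly larger element of $P$ gives a strictly larger point of $\operatorname{conv}(P)$. So this response is not Pareto-optimal.

Conversely, suppose that a lost consistent play has a payoff $p$ that is maximal in $P$. A convex combination of Boolean vectors that is at least $p$ only involves vectors that are at least $p$. Hence the response that follows this play is Pareto-optimal. ∎

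**Labelled Sinks.** We describe reachability games by sinks $w_I$ and $\ell_I$, where $I\subseteq\{1,\dots,t\}$ is written as a word. The targets of Player 0 are the sinks $w_I$. For $i\geq 1$, the targets of $\Omega_i$ are the sinks whose label $I$ contains $i$.

**Example 3.** Let $t=3$. At $v_0$, Player 1 chooses one of three vertices of Player 0, whose successors are
$$v_1\to w_{13},\,w_{23},\qquad v_2\to \ell_{23},\,\ell_1,\qquad v_3\to\ell_{13},\,\ell_2 .$$
If Player 0 tosses a fair coin everywhere, then $v_1$ yields the payoff $(\frac12,\frac12,1)$, while $v_2$ and $v_3$ yield $(\frac12,\frac12,\frac12)$. The only Pareto-optimal response goes to $v_1$, so this strategy is a solution.

In a pure solution, Lemma 2 implies that every lost consistent play is strictly below a won one. If Player 0 chooses $w_{23}$, this fails for the play through $v_2$. If he chooses $w_{13}$, it fails for the play through $v_3$. So there is no pure solution. ∎

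## 3 Games with at Most Two Objectives

In this section, we show that three objectives are necessary in Example 3.

**Theorem 4.** *If an SP game with $t\le2$ has a solution, then it has a pure solution.*

*Proof.* Let $\sigma_0$ be a solution, and let $\sigma_1$ maximize $|\mathsf{pay}(\sigma_0,\sigma_1)|$. Every such maximizer is Pareto-optimal, and is therefore won almost surely. Let $k$ be the largest integer such that $|\mathsf{pay}(\rho)|=k$ has positive probability under $(\sigma_0,\sigma_1)$. Let
$$\Omega=\Omega_0\cup\{\rho \mid |\mathsf{pay}(\rho)|<k\}.$$

We claim that Player 0 has a pure strategy enforcing $\Omega$ from every history $h$ of positive probability. Otherwise, by determinacy, Player 1 can enforce from $h$ a lost play satisfying at least $k$ of his objectives. Modify $\sigma_1$ by switching to that strategy at $h$. By the choice of $k$, the expected number of satisfied objectives does not decrease. The new response is thus a maximizer that is lost with positive probability, a contradiction.

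Almost every play is won and has only prefixes of positive probability. We can therefore choose such a play $\rho^*$ with $|\mathsf{pay}(\rho^*)|=k$. Let Player 0 follow $\rho^*$, and if Player 1 leaves it after a prefix $h$, let Player 0 use the strategy of the claim for $h$. Every lost play consistent with this pure strategy satisfies fewer than $k$ objectives of Player 1. For $t\le2$ and $p,p'\in\{0,1\}^t$, the inequality $|p|<|p'|$ implies $p<p'$. So every such play has a payoff strictly below $\mathsf{pay}(\rho^*)$, and Lemma 2 applies. ∎

The algorithms of [1] therefore solve the randomized SPS problem when $t\le2$. For reachability, safety, Büchi and co-Büchi objectives, they do so in polynomial time.

## 4 Hull-Intersection Systems

This section introduces the intermediate problem of our reduction. Let
$$T=\{n\in\mathbb R^4_{\ge0}\mid |n|=1\},$$
with vertices $e_1,\dots,e_4$ and edge midpoints $m_{ij}=(e_i+e_j)/2$ for $i\neq j$.

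A *hull-intersection system* has finitely many variables $X_u$. Each has one equation, of one of the forms
$$X_u=\{e_i\},\qquad X_u=\{m_{ij}\},\qquad X_u=X_{u'}\cap X_{u''},\qquad X_u=\operatorname{conv}(X_{u'}\cup X_{u''}).$$
A *model* assigns a convex, possibly empty, subset of $T$ to each variable so that all equations hold. We allow nested *expressions* on right-hand sides, since they unfold into equations with fresh variables.

By the Knaster-Tarski theorem, there are a least and a greatest model. Moreover, a family of convex sets in which each left-hand side is *contained* in its right-hand side is contained in the greatest model. Both operations commute with increasing unions, so the least model is the union of the *stages* $X_u^{(k)}$ obtained by iterating the equations from $X^{(0)}_u=\emptyset$. Every stage is a polytope with rational vertices.

We consider deterministic two-counter machines that start with both counters at zero and either accept, reject, or run forever. They simulate Turing machines [14], so the accepting and the rejecting machines are *recursively inseparable*: no algorithm that always halts says yes on all the former and no on all the latter.

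**Theorem 5.** *From a two-counter machine $M$, one can compute a hull-intersection system with a variable $X_r$ such that:*

1. *if $M$ accepts, then $X_r\ne\emptyset$ in every model;*
2. *if $M$ rejects, then $X_r=\emptyset$ in every model;*
3. *if $M$ runs forever, then $X_r\neq\emptyset$ in some model.*

We first express some projective maps, and then use them to move along a parabola.

### 4.1 Scaling Coordinates

We identify a nonzero vector $x\in\mathbb R^4_{\ge0}$ with the point $x/|x|$ of $T$. The convex hull of a set then consists of the nonzero nonnegative combinations of its elements.

**Constants.** For an index $j$ and a set $J$ of other indices, the triangle
$$F_{j,J}=\Big\{n\in T \;\Big|\; n_j=\sum_{k\in J}n_k\Big\}=\operatorname{conv}\big(\{m_{jk}\mid k\in J\}\cup\{e_l\mid l\notin J\cup\{j\}\}\big)$$
is given by an expression. For $\tau\in\{0,1,2,3\}$, let $p_j^\tau$ be the vector with entry $\tau$ at position $j$ and entry 1 elsewhere. If $i,k,l$ are the indices other than $j$ and $J$ has $\tau$ elements, then
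$$\{p_j^\tau\}=F_{i,\{k\}}\cap F_{i,\{l\}}\cap F_{j,J}.$$
So the points $p_j^\tau$ may be used in expressions, as may $\emptyset=\{e_1\}\cap\{e_2\}$.

**The Triangle $\Delta$.** Let $b_j=p_j^3$ for $j\in\{1,2,3\}$, and let $\Delta=\operatorname{conv}\{b_1,b_2,b_3\}$. We write its points as
$$[\alpha_1:\alpha_2:\alpha_3]=\sum_j\alpha_jb_j=\big(2\alpha_1+|\alpha|,\ 2\alpha_2+|\alpha|,\ 2\alpha_3+|\alpha|,\ |\alpha|\big).\tag{1}$$
The vectors $b_j$ form a basis of the hyperplane $x_1+x_2+x_3=5x_4$, which contains no $e_j$. For $\kappa\in\{2,3\}$, let $D_{j,\kappa}\colon\Delta\to\Delta$ multiply $\alpha_j$ by $\kappa$ and keep the other two coordinates.

**Lemma 6.** *Let $\{j,k,l\}=\{1,2,3\}$, $\kappa\in\{2,3\}$, $o=p_j^{3-\kappa}$ and $a=p_j^{4-\kappa}$. For every convex $X\subseteq\Delta$,*
$$D_{j,\kappa}(X)=\Delta\cap\operatorname{conv}(\{e_j\}\cup Y),\quad\text{where } Y=\operatorname{conv}\{a,b_k,b_l\}\cap\operatorname{conv}(\{o\}\cup X).$$

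*Proof.* We work in the basis $(b_j,b_k,b_l,e_j)$, where $o=b_j-\kappa e_j$ and $a=b_j-(\kappa-1)e_j$. The point $o$ is not in $\operatorname{conv}\{a,b_k,b_l\}$. The other points of $\operatorname{conv}(\{o\}\cup X)$ are the points
$$x+\mu o=(\alpha_j+\mu)b_j+\alpha_kb_k+\alpha_lb_l-\kappa\mu\, e_j$$
with $x=[\alpha_1:\alpha_2:\alpha_3]\in X$ and $\mu\ge0$. Such a point lies in $\operatorname{conv}\{a,b_k,b_l\}$ exactly when $\kappa\mu=(\kappa-1)(\alpha_j+\mu)$, that is, when $\mu=(\kappa-1)\alpha_j$. Hence $Y$ consists of the points
$$\kappa\alpha_jb_j+\alpha_kb_k+\alpha_lb_l-\kappa(\kappa-1)\alpha_j\,e_j\qquad(x\in X).$$
Adding $\nu e_j$ with $\nu\geq0$ to such a point gives a point of $\Delta$ exactly when $\nu=\kappa(\kappa-1)\alpha_j$, and the result is $D_{j,\kappa}(x)$. Finally, $e_j\notin\Delta$. ∎

**The Square $Q$.** The set $\{n\in T\mid n_j\le n_1\}$ equals $\operatorname{conv}(F_{j,\{1\}}\cup\{e_1\})$. By (1), intersecting $\Delta$ with these sets for $j=2,3$ gives an expression for
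$$Q=\{[1:\xi:\eta]\mid 0\le\xi,\eta\le1\}.$$
We identify $Q$ with $[0,1]^2$, which preserves convex hulls. The point $(1,1)$ is given by the expression $\Delta\cap F_{2,\{1\}}\cap F_{3,\{1\}}$.

Define $\delta_\kappa\colon Q\to Q$ by $\delta_\kappa(\xi,\eta)=(\xi/\kappa,\eta/\kappa^2)$. For convex $X\subseteq Q$, the image and the preimage of $X$ are
$$\delta_\kappa(X)=D_{1,\kappa}^2D_{2,\kappa}(X),\qquad \delta_\kappa^{-1}(X)=Q\cap D_{2,\kappa}D_{3,\kappa}^2(X).$$
By Lemma 6, both are given by expressions in $X$.

### 4.2 Simulating Two-Counter Machines

**Encoding.** We name the counters 2 and 3, and encode their values $i$ and $j$ by the number $s=2^{-i}3^{-j}$. Let $S$ be the set of all codes, and let $S_\kappa$ be the set of codes in which counter $\kappa$ is zero. Incrementing counter $\kappa$ divides $s$ by $\kappa$, and decrementing it multiplies $s$ by $\kappa$. A code $s$ is in $S_\kappa$ if and only if $\kappa s\notin S$.

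We represent $s$ by the point $\pi(s)=(s,s^2)$ of $Q$, so that $\delta_\kappa(\pi(s))=\pi(s/\kappa)$. For $X\subseteq Q$, let $\langle X\rangle=\{s\in(0,1]\mid\pi(s)\in X\}$. The set $H=\{(\xi,\eta)\in Q\mid\eta\ge\xi^2\}$ is convex, and $\delta_\kappa(H)\subseteq H$. Every $\pi(s)$ is an extreme point of $H$, and therefore
$$\langle\operatorname{conv}(Y)\rangle=\langle Y\rangle\quad\text{for all }Y\subseteq H.\tag{2}$$

**Equations.** Three variables describe the sets of codes:
$$\begin{aligned}
K&=Q\cap\operatorname{conv}\big(\{\pi(1)\}\cup\delta_2(K)\cup\delta_3(K)\big),\\
K_2&=Q\cap\operatorname{conv}\big(\{\pi(1)\}\cup\delta_3(K_2)\big),\\
K_3&=Q\cap\operatorname{conv}\big(\{\pi(1)\}\cup\delta_2(K_3)\big).
\end{aligned}$$
Each state $q$ of $M$ has a variable $X_q$, whose equation depends on the instruction at $q$.

| Instruction at $q$ | Equation |
|---|---|
| increment counter $\kappa$ and go to $q'$ | $X_q=K\cap\delta_\kappa^{-1}(X_{q'})$ |
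| if counter $\kappa$ is zero go to $q'$, else decrement it and go to $q''$ | $X_q=K\cap\operatorname{conv}\big((K_\kappa\cap X_{q'})\cup\delta_\kappa(X_{q''})\big)$ |
| accept | $X_q=K\cap Q$ |
| reject | $X_q=\emptyset$ |

Finally, $X_r=\{\pi(1)\}\cap X_{q_0}$, where $q_0$ is the initial state. In any model, all these variables are convex subsets of $Q$. The expressions for $\delta_\kappa$ and $\delta_\kappa^{-1}$ thus have their intended meaning.

**Lemma 7.** *In every model, $K,K_2,K_3\subseteq H$, $\langle K\rangle=S$, and $\langle K_\kappa\rangle=S_\kappa$.*

*Proof.* The set $K$ contains $\pi(1)$ and is stable under $\delta_2$ and $\delta_3$, so it contains $\pi(S)$.

Let $C=\operatorname{conv}\pi(S\cup\{0\})$. This set is compact because $S\cup\{0\}$ is. It is contained in $H$, contains $\pi(1)$, and is stable under both maps. Let $\varepsilon$ be the supremum of the Euclidean distances from points of $K$ to $C$. Both maps are $\frac12$-Lipschitz, so all points of $\{\pi(1)\}\cup\delta_2(K)\cup\delta_3(K)$ are within distance $\varepsilon/2$ of $C$. As $C$ is convex, the same holds for their convex hull, and hence for $K$. Thus $\varepsilon=0$ and $K\subseteq C$. By (2), $\langle K\rangle\subseteq\langle C\rangle=S$.

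The proof for $K_\kappa$ is the same, with $S_\kappa$ in place of $S$ and a single map. ∎

*Proof of Theorem 5.* Fix a model. All sets $X_q$ lie in $K\subseteq H$, and $\langle X_q\rangle\subseteq S$. Let $s\in S$. We claim that if $M$ moves from the configuration $(q,s)$ to $(\bar q,\bar s)$, then
$$s\in\langle X_q\rangle\iff\bar s\in\langle X_{\bar q}\rangle.\tag{3}$$
For an increment, this follows from $\pi(s)\in K$ and $\delta_\kappa(\pi(s))=\pi(s/\kappa)$. For a test, (2) and Lemma 7 show that $s\in\langle X_q\rangle$ if and only if
$$s\in S_\kappa\cap\langle X_{q'}\rangle\quad\text{or}\quad\kappa s\in\langle X_{q''}\rangle.$$
If $s\in S_\kappa$, the second alternative is impossible because $\kappa s\notin S$. Otherwise the first one is impossible. This proves (3).

We have $X_r\ne\emptyset$ if and only if $1\in\langle X_{q_0}\rangle$. Moreover, $\langle X_q\rangle$ is $S$ for an accepting state and is empty for a rejecting one. Applying (3) along a halting run gives items 1 and 2.

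For item 3, keep the values of $K,K_2,K_3$. The equations of the states define a monotone map on tuples of convex subsets of $K$. Consider the tuple given by
$$Y_q=\operatorname{conv}\{\pi(s)\mid (q,s)\text{ occurs in the run of }M\}.$$
Every configuration of the run has a successor in the run. By the case analysis above, this tuple is contained in its image. It is therefore contained in a fixed point, which gives a model with $\pi(1)\in X_r$. ∎

## 5 Undecidability for Four Objectives

This section proves our main result.

**Theorem 8.** *Fix $t\ge4$ and one of the nine types of objectives. From a two-counter machine $M$, one can compute an SP game of this type, with $t$ objectives for Player 1, such that:*

1. *if $M$ accepts, then Player 0 has a bounded solution;*
2. *if $M$ rejects, then for every closed strategy $\sigma_0$, some Pareto-optimal payoff is obtained only by responses $\sigma_1$ with $\mathsf{won}(\sigma_0,\sigma_1)=0$.*

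*Hence the randomized SPS problem is undecidable, and it remains so if Player 0 is restricted to finite-memory strategies.*

We first treat reachability objectives with $t=4$. We fix a hull-intersection system and one of its variables $X_r$.

### 5.1 Construction of the Game

**Intuition of the Reduction.** Player 1 first chooses between two sub-arenas. All plays in $G_1$ are won, and all plays in $G_2$ are lost. In $G_1$, Player 0 announces a lottery $n\in T$, which offers Player 1 a rectangle of payoffs. He must then keep all payoffs in $G_2$ below this rectangle. We will see that he can do so exactly when $n$ belongs to $X_r$ in the greatest model.

**Arena.** The sinks are $w_{13},w_{14},w_{23},w_{24}$ in $G_1$, and $\ell_1,\ell_2,\ell_3,\ell_4,\ell_{12},\ell_{34}$ in $G_2$. The following vertices do not depend on the system. Here $i\ne j$ range over $\{1,2,3,4\}$.

| Sub-arena | Vertex | Owner | Successors |
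|---|---|---|---|
| $G_1$ | $c$ | Player 0 | $c_1,c_2,c_3,c_4$ |
| $G_1$ | $c_i$ | Player 1 | the two sinks $w_I$ with $i\notin I$ |
| $G_2$ | $g$ | Player 0 | $g_1,g_2,g_3,g_4$ |
| $G_2$ | $g_i$ | Player 1 | the three sinks $\ell_k$ with $k\in\{1,2,3,4\}\setminus\{i\}$ |
| $G_2$ | $g_{ij}$ | Player 0 | $g_i,g_j$ |
| $G_2$ | $z_i$ | Player 0 | $\ell_i$, and the sink among $\ell_{12},\ell_{34}$ whose label omits $i$ |

For each variable $X_u$, the sub-arena $G_2$ also has a *variable vertex* $u$ of Player 1. It has the successor $g$, and in addition:

- $g_i$, if $X_u=\{e_i\}$;
- $g_{ij}$, $z_i$ and $z_j$, if $X_u=\{m_{ij}\}$;
- $u'$ and $u''$, if $X_u=X_{u'}\cap X_{u''}$;
- a new vertex $u^\circ$ of Player 0 with successors $u'$ and $u''$, if $X_u=\operatorname{conv}(X_{u'}\cup X_{u''})$.

The initial vertex $v_0$ belongs to Player 1 and has the successors $c$ and $r$.

**Payoffs in $G_1$.** For $y\in\mathbb R^4$ and $n\in T$, define
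$$f(y)=(y_1,\,y_2,\,y_3,\,y_4,\ y_1+y_2,\ y_3+y_4),\qquad d(n)=(1-n_1,\,1-n_2,\,1-n_3,\,1-n_4,\ 1,\ 1).$$
The map $d$ is affine and injective, and $|d(n)|=5$. In particular,
$$d(n')\le d(n)\ \text{ implies }\ n'=n.\tag{4}$$

**Lemma 9.** *If Player 0 plays the distribution $n$ at $c$, then the payoffs of the responses that go to $c$ form the rectangle*
$$R(n)=\{y\mid y_1+y_2=y_3+y_4=1\text{ and }y_i\le1-n_i\text{ for all }i\}.$$
*A vector $y\in[0,1]^4$ is below some point of $R(n)$ if and only if $f(y)\le d(n)$.*

*Proof.* Each sink of $G_1$ satisfies exactly one of $\Omega_1,\Omega_2$ and exactly one of $\Omega_3,\Omega_4$. The objective $\Omega_1$ fails after $c_1$, holds after $c_2$, and is the choice of Player 1 at $c_3$ and $c_4$. So $y_1$ ranges over $[n_2,1-n_1]$. Independently, his choices at $c_1$ and $c_2$ let $y_3$ range over $[n_4,1-n_3]$. This gives $R(n)$.

All points of $R(n)$, and all vectors below them, satisfy $f(y)\le d(n)$. Conversely, let $f(y)\le d(n)$. Since $(1-n_1)+(1-n_2)\ge1$, we can increase $y_1$ and $y_2$ within their bounds until their sum is 1. The same holds for $y_3$ and $y_4$. ∎

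**Values in $G_2$.** Let $v$ be a vertex of $G_2$, and let $\sigma$ be a strategy of Player 0 from $v$. We define $\mathsf{val}(v,\sigma)\in\mathbb R^6$ by
$$\mathsf{val}_j(v,\sigma)=\sup_{\sigma_1}f_j(\mathsf{pay}(\sigma,\sigma_1)),$$
where plays start at $v$. Each coordinate has its own supremum.

Consider the values of the successors of $v$, each taken with the corresponding residual strategy. If $v$ belongs to Player 1, then $\mathsf{val}(v,\sigma)$ is their componentwise maximum. If $v$ belongs to Player 0, it is their average under his first move, because Player 1 can respond separately after each successor.

The value of $g_i$ is $d(e_i)$. So the value of $g$ or $g_{ij}$ is $d(n)$, where $n$ is the distribution that Player 0 plays there. Every variable vertex $u$ has the successor $g$, and therefore
$$\text{for every }\sigma\text{ there is }n\in T\text{ with }\mathsf{val}(u,\sigma)\ge d(n).\tag{5}$$

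We call a strategy $\sigma_0$ of the whole game *deterrent* if $\mathsf{val}(r,\sigma)\le d(n)$, where $n$ is its distribution at $c$ and $\sigma$ is its residual strategy from $r$.

### 5.2 Correctness of the Reduction

We first show that solutions must be deterrent.

**Lemma 10.** *If $\sigma_0$ is closed and not deterrent, then some Pareto-optimal payoff is obtained only by responses $\sigma_1$ with $\mathsf{won}(\sigma_0,\sigma_1)=0$.*

*Proof.* Some response that goes to $r$ has a payoff $y^*$ with $f_j(y^*)>d_j(n)$ for some $j$. Choose $\varepsilon>0$ with $d_j(n)+2\varepsilon<f_j(y^*)$, and let $\lambda(y)=f_j(y)+\varepsilon|y|$. This linear form has positive coefficients, so it is maximized by some Pareto-optimal payoff.

On $R(n)$, we have $\lambda\le d_j(n)+2\varepsilon<\lambda(y^*)$. So a response that goes to $c$ with positive probability does not maximize $\lambda$. Every maximizing response thus enters $G_2$ with probability 1. ∎

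The next two lemmas relate deterrence to the models of the system.

**Lemma 11.** *If $u$ is a variable vertex, $n\in T$, and $\mathsf{val}(u,\sigma)\le d(n)$ for some $\sigma$, then $n\in X_u$ in the greatest model.*

*Proof.* Let $Z_u$ be the set of all $n\in T$ for which such a $\sigma$ exists. We show that each $Z_u$ is contained in the right-hand side of its equation, evaluated on these sets. The same then holds for the sets $\operatorname{conv}(Z_u)$, which are therefore contained in the greatest model. Let $\mathsf{val}(u,\sigma)\le d(n)$.

- *Case $X_u=\{e_i\}$.* The successor $g_i$ gives $d(e_i)\le d(n)$, so $n=e_i$ by (4).

- *Case $X_u=\{m_{ij}\}$.* By (4), the successor $g_{ij}$ forces $n$ to lie on the edge $[e_i,e_j]$. Let $\gamma$ be the probability of moving from $z_i$ to $\ell_i$. The other successor of $z_i$ has value 2 in one of the last two coordinates, so $2(1-\gamma)\le1$. Coordinate $i$ gives $\gamma\le1-n_i$. Hence $n_i\le\frac12$. In the same way $n_j\le\frac12$, and so $n=m_{ij}$.

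- *Case $X_u=X_{u'}\cap X_{u''}$.* The values of $u'$ and $u''$ are both at most $d(n)$, so $n\in Z_{u'}\cap Z_{u''}$.

- *Case $X_u=\operatorname{conv}(X_{u'}\cup X_{u''})$.* Let $\gamma$ and $1-\gamma$ be the probabilities of $u'$ and $u''$ at $u^\circ$, and let $x'$ and $x''$ be their values. By (5), $x'\ge d(n')$ and $x''\ge d(n'')$ for some $n',n''\in T$. Then
$$d(n)\ge\gamma x'+(1-\gamma)x''\ge d\big(\gamma n'+(1-\gamma)n''\big).$$
By (4), $n=\gamma n'+(1-\gamma)n''$ and both inequalities are equalities. If $\gamma>0$, this gives $x'=d(n')$, so $n'\in Z_{u'}$. Likewise $n''\in Z_{u''}$ if $\gamma<1$. Hence $n\in\operatorname{conv}(Z_{u'}\cup Z_{u''})$. ∎

**Lemma 12.** *If $n\in X_r$ in some model, then Player 0 has a strategy $\sigma$ from $r$ such that every response has a payoff $y$ with $f(y)\le d(n)$ and $|y|\le\frac32$. If $n$ is a rational point of a stage $X_r^{(k)}$, then $\sigma$ can be chosen bounded.*

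*Proof.* Player 0 maintains a current point, also written $n$, which belongs to $X_u$ whenever the play is at a variable vertex $u$. He plays as follows.

- At $g$, he plays the distribution $n$.
- At $g_{ij}$ and $z_i$, he tosses a fair coin.
- At $u^\circ$, he writes $n=\gamma n'+(1-\gamma)n''$ with $n'\in X_{u'}$ and $n''\in X_{u''}$. A term of weight 0 is omitted, and $\gamma=1$ if $u'=u''$. With probability $\gamma$ he moves to $u'$ and the current point becomes $n'$. Otherwise he moves to $u''$ and it becomes $n''$.

We bound the values when only the plays that visit at most $N$ variable vertices are counted. We show by induction on $N$ that the value of a variable vertex with current point $n$ is at most $d(n)$. For $N=0$, the value is 0. For the induction step, we check each kind of successor.

- The successor $g$ has value $d(n)$.
- If $X_u=\{e_i\}$, then $g_i$ has value $d(e_i)=d(n)$.
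- If $X_u=\{m_{ij}\}$, then $g_{ij}$ has value $d(m_{ij})=d(n)$. The values of $z_i$ and $z_j$ are at most $(\frac12,\frac12,\frac12,\frac12,1,1)\le d(m_{ij})$.
- For an intersection, the induction hypothesis applies to $u'$ and $u''$.
- For a hull, $u^\circ$ has value at most $\gamma d(n')+(1-\gamma)d(n'')=d(n)$.

Plays that reach no sink have payoff 0. Letting $N$ grow, we get $f(y)\le d(n)$ for every response.

The sinks $\ell_{12}$ and $\ell_{34}$ are only entered from the vertices $z_i$, after a fair coin toss. A play visits at most one of these vertices. So two objectives are satisfied with probability at most $\frac12$, and $|y|\le\frac32$.

Finally, let $n$ be a rational point of $X^{(k)}_r$. The stages are polytopes with rational vertices, so Player 0 can always choose $\gamma,n',n''$ rational, with $n'$ and $n''$ in the previous stage. The stage of the current point then decreases from each variable vertex to the next. A consistent play thus visits at most $k$ variable vertices. ∎

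**Proposition 13.** *If $X_r\ne\emptyset$ in some model, then the game has a solution. If $X_r\neq\emptyset$ in the least model, then it has a bounded solution. If $X_r=\emptyset$ in the greatest model, then no strategy is deterrent.*

*Proof.* The last claim follows from Lemma 11. For the first two, choose $n\in X_r$. In the case of the least model, take a rational point of a nonempty stage. Let $\sigma_0$ play $n$ at $c$, and play the strategy of Lemma 12 from $r$.

By Lemmas 9 and 12, the payoff $y$ of a response that goes to $r$ is below a point of $R(n)$. It is strictly below, because $|y|\le\frac32$ while the points of $R(n)$ have sum 2. As $R(n)$ is convex, every response that goes to $r$ with positive probability has a payoff strictly below a point of $R(n)$.

It follows that $\mathsf{Ach}(\sigma_0)=\{y\in[0,1]^4\mid f(y)\le d(n)\}$, which is closed. It also follows that every Pareto-optimal response goes to $c$ with probability 1, where all plays are won. ∎

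### 5.3 Other Objectives and Memory Requirements

*Proof of Theorem 8.* Apply the construction to the system of Theorem 5. For reachability objectives and $t=4$, item 1 follows from Proposition 13, and item 2 follows from Proposition 13 and Lemma 10.

All targets are sinks. A play therefore reaches a target set if and only if it visits this set infinitely often, and if and only if it visits its complement finitely often. So the same objectives are Büchi and co-Büchi objectives. They are then also Boolean Büchi, parity, Muller, Streett and Rabin objectives.

For safety, let the safe set of Player 0 consist of $v_0$ and the vertices of $G_1$. For $i\geq1$, let the safe set of $\Omega_i$ consist of all vertices except the sinks whose label omits $i$. The won plays are the same as before. Payoffs are unchanged on plays that reach a sink, and they increase on the other plays, which all lie in $G_2$. A bounded solution thus remains a solution. If a strategy is not deterrent in the reachability game, then some response through $r$ still satisfies $f_j(y^*)>d_j(n)$ in the safety game. The proof of Lemma 10 then applies unchanged.

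For $t>4$, add copies of $\Omega_4$. This affects neither closedness nor the comparison of responses.

Bounded strategies need only finite memory. So an algorithm for the randomized SPS problem, with or without the restriction to finite memory, would separate the accepting machines from the rejecting ones. ∎

**Corollary 14.** *Consider reachability SP games with $t=4$.*

1. *Some of them have a solution but no finite-memory solution.*
2. *Among those with a finite-memory solution, the least memory size of a solution is not bounded by any computable function of the game.*

*Proof.* Given a game of the reduction and an integer $m$, we can decide whether some deterrent strategy has memory size at most $m$. Indeed, enumerate the memory automata and treat the probabilities as real unknowns. On the product of the arena with the automaton, each coordinate of $\mathsf{val}$ is the least nonnegative solution of the Bellman inequalities of a finite Markov decision process [18]. Deterrence is thus expressed by an existential sentence over the reals, and such sentences are decidable [19].

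Every solution is deterrent by Lemma 10. If $M$ rejects, its game has no deterrent strategy. If $M$ does not reject, its game has a solution, by Theorem 5 and Proposition 13.

If item 1 failed, the non-rejecting machines would be exactly those whose game has a finite-memory deterrent strategy. They would be recursively enumerable, and rejection would be decidable. If item 2 failed, running the above test with the computable bound would separate the accepting machines from the rejecting ones. ∎

## 6 Conclusion

We have studied Stackelberg-Pareto synthesis when both players may randomize and the leader announces a closed strategy. With at most two objectives for the follower, the answer is the same as with pure strategies. With three, randomization can help the leader. With four or more, the problem is undecidable for all nine types of objectives considered in [1], even for a finite-memory leader.

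We do not know whether the problem is decidable for $t=3$. The proof of Theorem 4 still yields a pure solution in that case unless $k=2$, so this is the only situation left to analyse. It would also be interesting to determine the complexity of the randomized problem on tree arenas, and when a bound on the leader's memory is part of the input.
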